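\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Pr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{defn}{Definition}

\title{\LARGE\bf Satisficing by rank in multi-armed bandit problems:\\ $N$ arms, $N-1$ logarithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision maker who does not know what rewards to expect can still satisfice, by accepting any option that ranks high enough. We determine how rarely the arm of each rank can be played in the Gaussian bandit problem with $N$ arms and distinct unknown means. For arbitrary growth rates, ordered by rank, an explicit recursion decides whether a single policy meets all of them on every instance. On the scale of iterated logarithms the answer is a conservation law. Given $e_1\le\dots\le e_N$, the expected number of plays of the $j$th best arm can be held to the order of the $e_j$-fold iterated logarithm of the horizon, for all $j$ at once, if and only if $e_1+\dots+e_N\le N-1$. Classical logarithmic regret is the choice $(0,1,\dots,1)$. Every other partition of $N-1$ has a Lai--Robbins bound of its own. We find its exact constants and give an algorithm that attains them. In particular, the optimal regret of an agent who is satisfied by any of the $k$ best arms is asymptotic to an explicit constant times the $\lfloor (N-1)/(N-k)\rfloor$-fold iterated logarithm of the horizon.
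\end{abstract}

\section{Introduction}

In many decision problems it matters more to stay away from poor options than to find the best one. Simon~\cite{Simon} modeled such decisions by an aspiration level: any option that reaches the level is acceptable. When the options must be learned by trying them, one would like to know how much of the exposure to poor options this relaxation removes.

Reverdy, Srivastava, and Leonard~\cite{RSL} posed this question for the stochastic multi-armed bandit problem. They charged regret only for arms whose mean lies below a threshold. Since a threshold singles out the $k$ best arms for some $k$, they related the problem to bandits with $k$ plays per round~\cite{AVW}, and stated that each of the other arms must be played logarithmically often in the horizon $T$. They also considered agents for whom confidence $1-\delta$ suffices. They left open how to choose the threshold, and how the regret depends on $\delta$ when plays of satisfying arms are free.

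If the threshold is a known number that some arm reaches, the logarithmic bound does not hold, and regret can be bounded in $T$. This was pointed out by Michel, Hajiabolhassan, and Ortner~\cite{MHO}, building on~\cite{BPR,GMS}, and was extended to large action spaces in~\cite{FMZ}. To name such a number, however, the agent needs advance knowledge of the means. If the threshold is instead the unknown best mean minus a tolerance, the logarithm returns, unless the best mean is close to a known upper limit~\cite{MM}.

In this paper we take the $k$-best formulation of~\cite{RSL} as the objective itself. A rank is an aspiration that can always be met, and it can be set with no knowledge of the means. Rank and quantile targets have been studied in terms of sample complexity~\cite{RK17} and of worst-case regret~\cite{RK18}, and the minimax regret with several tied optimal arms is known~\cite{JDZG}. We study the instance-dependent question of Lai and Robbins~\cite{LR}, and we treat all ranks at once. \emph{For which functions $f_1\ge\dots\ge f_N$ is there a policy that, on every instance, plays the $j$th best arm $O(f_j(T))$ times in expectation?}

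The case of three arms shows what to expect. Suppose that the agent only wants to avoid the worst arm. Before playing one arm $T$ times, it should be sure, with error probability about $1/T$, that some other arm is worse. This takes about $\log T$ plays of a second arm. Before playing the second arm $\log T$ times, it should be sure, with error probability about $1/\log T$, that the third arm is worse still. This takes only about $\log\log T$ plays of the third arm.

We answer the question for arbitrary growth rates (Theorem~\ref{thm:profiles}). For iterated logarithms the answer is that the agent has exactly $N-1$ logarithms to distribute among the ranks (Theorem~\ref{thm:law}). A maximizing agent gives one to each suboptimal arm. An agent who fears only the worst arm can give all $N-1$ to that arm. For every way of distributing them we find the exact constants (Theorem~\ref{thm:exact}). As consequences we obtain the optimal regret relative to the $k$th best arm, its dependence on $\delta$, and its price in ordinary regret. We are not aware of an earlier satisficing bound below $\log T$ that needs no information about the values of the means.

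Two earlier results on tradeoffs are related. Salomon, Audibert, and El Alaoui~\cite{SAE} weakened the requirement on ordinary regret and traced the effect on the Lai--Robbins bound. That effect is one term of our recursion. Lattimore~\cite{Lat} characterized the worst-case regret guarantees that can be given to arms with specified labels, whereas our guarantees attach to unknown ranks. Our lower bounds iterate the change of measure of~\cite{LR} along a single sample path, and end with a linear program of the kind introduced by Graves and Lai~\cite{GL}. Our algorithms use the comparison of empirical divergence with the logarithm of a play count from the IMED algorithm of Honda and Takemura~\cite{HT}. The difference is that we apply it recursively, so that exploratory plays must also be justified by evidence.

Section II fixes the model and recalls the classical bounds. Section III defines the objectives and states the results. Section IV proves the lower bounds, and Section V gives the matching algorithms. Section VI works through examples, and Section VII concludes.

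\section{The stochastic multi-armed bandit problem}

\subsection{Gaussian rewards}
There are $N\ge2$ arms. At each time the agent plays one arm $x$ and receives an independent reward with distribution $\mathcal N(m_x,1)$. Throughout, an \emph{instance} is a vector $m\in\mathbb R^N$ with distinct entries. A policy chooses arms using past observations and, possibly, independent randomization. We may suppose that each arm has an i.i.d.\ reward sequence that is revealed as the arm is played. We write $\bar m_x(q)$ for the average of its first $q$ terms.

Let $n_x^T$ be the number of plays of arm $x$ up to time $T$. The arm with the $j$th largest mean has \emph{rank} $j$, and we write $m_{(j)}$ and $n_{(j)}^T$ for its mean and its count. Put $z^+=\max\{z,0\}$ and $\log^+z=(\log z)^+$, and define
\[
L_0(T)=T,\qquad L_h(T)=1+\log L_{h-1}(T)\quad(h\ge1).
\]
Then $L_0\ge L_1\ge\dots\ge1$, and $L_h$ is asymptotic to the $h$-fold iterated logarithm. Asymptotic notation refers to $T\to\infty$, with constants that may depend on the instance.

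\subsection{Classical bounds on performance}
For $1\le k<N$, the expected satisficing regret of~\cite{RSL} with threshold $m_{(k)}$ and $\delta=0$ is
\begin{equation}\label{eq:regret}
J_k^T(m)=\sum_{j>k}\big(m_{(k)}-m_{(j)}\big)\,\E_m\big[n_{(j)}^T\big].
\end{equation}
Thus $J_1^T$ is the ordinary regret. Lai and Robbins~\cite{LR} showed that if $\log(1+J_1^T)=o(\log T)$ on every instance, then
\begin{equation}\label{eq:LR}
\E_m\big[n_{(j)}^T\big]\ge\frac{(2-o(1))\log T}{(m_{(1)}-m_{(j)})^2},\qquad j>1.
\end{equation}
An agent that must play $k$ different arms in each round obeys the same bound for $j>k$, with $m_{(k)}$ in place of $m_{(1)}$~\cite{AVW}. That agent needs all of the $k$ best arms. Ours needs only one of them.

\section{The multi-armed bandit problem with rank-based satisficing objectives}

\subsection{Satisficing at all ranks simultaneously}

\begin{defn}[Profile]
A \emph{profile} is a list $f_1\ge\dots\ge f_N\ge1$ of nondecreasing functions of $T$. A policy \emph{attains} the profile if $\E_m[n_{(j)}^T]=O(f_j(T))$ for every instance $m$ and every rank $j$.
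\end{defn}

Given a profile, define functions $g_1,\dots,g_N$ of $T$ by
\begin{equation}\label{eq:rec}
g_1=T,\qquad g_j=1+\max_{i<j}\,\log^+\frac{g_i}{f_{N+1-j+i}}\quad(2\le j\le N).
\end{equation}

\begin{theorem}[Attainable profiles]\label{thm:profiles}
A profile is attainable if and only if $g_j=O(f_j)$ for every $j$. The condition is necessary even if the policy may depend on $T$. When it holds, the profile is attained by a policy that does not know $T$.
\end{theorem}

The function $g_j$ measures how often the $j$th most played arm has to be played. If the $N+1-j$ least played arms were in fact the best, then one of the $i$ most played arms would have rank at least $N+1-j+i$. The logarithm in~\eqref{eq:rec} is the evidence needed to make that error rare enough.

\subsection{Iterated logarithms}
An \emph{exponent vector} is a list $e$ of integers $0\le e_1\le\dots\le e_N$ with $d:=e_N\ge1$.

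\begin{theorem}[Conservation of logarithms]\label{thm:law}
The profile $(L_{e_1},\dots,L_{e_N})$ is attainable if and only if
\[
e_1+\dots+e_N\le N-1.
\]
\end{theorem}

The maximal attainable exponent vectors therefore correspond to the partitions of the integer $N-1$. To state the constants, put
\[
p_h=\#\{j:e_j\ge h\},\qquad r_0=1,\qquad r_h=1+p_1+\dots+p_h\qquad(1\le h\le d).
\]
Then $p_1\ge\dots\ge p_d\ge1$ and $r_d=1+\sum_je_j$. An arm's rank has exponent at least $h$ exactly when fewer than $p_h$ arms are worse than it.

\begin{defn}[Consistency]
A policy is \emph{$e$-consistent} if $\log(1+\E_m[n_{(j)}^T])=o(L_{e_j})$ for every instance $m$ and every $j$ with $e_j\ge1$.
\end{defn}

This is weaker than attaining the profile. For $e=(0,1,\dots,1)$ it is the hypothesis of~\eqref{eq:LR}.

Suppose that $r_d\le N$. Write $p=p_d$, $k=N-p$ and $r=r_{d-1}$, so that $r\le k$. Call a set $W\subseteq\{r+1,\dots,N\}$ \emph{admissible} if $|W|\ge p$, and define
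\begin{equation}\label{eq:c}
c_W(m)=\frac1{|W|-p+1}\sum_{j\in W}\frac{2\,(m_{(k)}-m_{(j)})^+}{(m_{(r)}-m_{(j)})^2},\qquad
c(m)=\min_{W\text{ admissible}}c_W(m).
\end{equation}

\begin{theorem}[Exact constants]\label{thm:exact}
Let $\sum_je_j\le N-1$. The following statements hold on every instance $m$.
\begin{enumerate}
\item Every $e$-consistent policy satisfies $\liminf_{T}J_k^T(m)/L_d\ge c(m)$.
\item Suppose that $\sum_je_j=N-1$. For every $e$-consistent policy and every $\eta>0$, with probability tending to one,
\begin{equation}\label{eq:newLR}
n_{(j)}^T\ge\frac{(2-\eta)\,L_h}{(m_{(r_{h-1})}-m_{(j)})^2}\qquad\text{for }1\le h\le d\text{ and }r_{h-1}<j\le r_h.
\end{equation}
\item One policy, which depends only on $e$, attains the profile $(L_{e_1},\dots,L_{e_N})$ and satisfies $J_k^T(m)/L_d\to c(m)$. If $\sum_je_j=N-1$, it also satisfies $n_{(j)}^T/L_h\to2/(m_{(r_{h-1})}-m_{(j)})^2$ almost surely, for $h$ and $j$ as in~\eqref{eq:newLR}.
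\end{enumerate}
\end{theorem}

For $e=(0,1,\dots,1)$, statement 2) gives~\eqref{eq:LR}. For any other partition the arms form several layers, and each layer is compared with the worst arm of the layer above it.

\subsection{Satisfaction and sufficiency among the $k$ best arms}
Fix $1\le k<N$. In this subsection $c(m)$ is given by~\eqref{eq:c} with
\[
p=N-k,\qquad d=\left\lfloor\frac{N-1}{N-k}\right\rfloor,\qquad r=1+(d-1)p.
\]

\begin{corollary}[Satisfaction regret]\label{cor:k}
We have $c(m)>0$. Any policy with $\log(1+J_k^T)=o(L_d)$ on every instance satisfies $J_k^T(m)\ge(c(m)-o(1))L_d$ on every instance. One policy satisfies $J_k^T(m)\sim c(m)L_d$ on every instance.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:exact} with $e_j=0$ for $j\le k$ and $e_j=d$ for $j>k$. Since $k-r=N-1-dp<p$, every admissible set contains a rank larger than $k$. Hence $c(m)>0$.
\end{proof}

The optimal regret is thus logarithmic exactly when $k\le N/2$. For $k=N-1$ it is asymptotic to
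\[
\frac{2\,L_{N-1}}{m_{(N-1)}-m_{(N)}}.
\]
Even when the regret is logarithmic, the bound for multiple plays does not carry over if $k\ge2$. Indeed, by Theorem~\ref{thm:law} a policy with $J_k^T=O(L_1)$ can play the worst arm only $O(L_k)$ times.

Next consider an agent for whom confidence $1-\delta$ suffices. Call a family of policies indexed by $\delta$ \emph{sufficing} if it has two properties. Each policy commits to one arm forever at a finite stopping time. For each instance and all sufficiently small $\delta$, that arm is among the $k$ best with probability at least $1-\delta$. How small $\delta$ must be may depend on the instance. Let $R^\delta(m)$ be the regret~\eqref{eq:regret} accumulated before the commitment.

\begin{corollary}[Sufficing regret]\label{cor:delta}
As $\delta\to0$, any sufficing family with $\log(1+R^\delta)=o(L_d(1/\delta))$ on every instance satisfies $R^\delta(m)\ge(c(m)-o(1))L_d(1/\delta)$. One sufficing family satisfies $R^\delta(m)\sim c(m)L_d(1/\delta)$ on every instance.
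\end{corollary}
\begin{proof}
At horizon $T=\lceil1/\delta\rceil$ we have $J_k^T\le R^\delta+O(\delta T)=R^\delta+O(1)$. The proof in Section IV allows the policy to depend on $T$ and works along any sequence of horizons, so the lower bound follows as in Corollary~\ref{cor:k}.

For the upper bound, run the policy of Corollary~\ref{cor:k} for $T=\lceil\delta^{-1}\log^2(1/\delta)\rceil$ steps and commit to the most played arm. This arm has at least $T/N$ plays. By Markov's inequality its rank exceeds $k$ with probability $O(L_d(T)/T)=o(\delta)$. Finally, $L_d(T)\sim L_d(1/\delta)$.
\end{proof}

For $k=1$ this is the order $\log(1/\delta)$ found in~\cite{YTJ}. The last corollary gives the price of sub-logarithmic satisficing regret.

\begin{corollary}[Price in ordinary regret]\label{cor:price}
Let $k>N/2$, and let $F$ be nondecreasing with $L_d\le F\le T$. There is a policy with $J_k^T=O(L_d)$ and $J_1^T=O(F)$ on every instance if and only if $\log(T/F)=O(L_d)$.
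\end{corollary}
\begin{proof}
Here $k,d\ge2$. Apply Theorem~\ref{thm:profiles} with $f_1=T$, $f_2=\dots=f_k=F$ and $f_j=L_d$ for $j>k$. Necessity follows from $g_N\ge\log(T/F)$.

Conversely, suppose that $\log(T/F)=O(L_d)$. By~\eqref{eq:rec} all $g_i$ are at most $T$, and $g_j\le L_1=O(F)$ for $j\ge2$. We claim that $g_j=O(L_h)$ whenever $1\le h\le d$ and $j>1+(h-1)p$. The case $h=1$ has just been shown. For $h\ge2$, a term of~\eqref{eq:rec} with $j-i\le p$ is $O(L_h)$, because $g_i=O(L_{h-1})$ by induction. A term with $j-i>p$ has denominator $F$, so it is at most $\log(T/F)=O(L_d)$. This proves the claim. Taking $h=d$ gives $g_j=O(L_d)$ for $j>k$.
\end{proof}

The ordinary regret can therefore remain sublinear, but only by a fixed power of $L_{d-1}$.

\section{Bounds on optimal performance}
In this section the policy may depend on $T$. The lower bounds all rest on the following pathwise form of the change of measure.

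\begin{lemma}[Evidence limits play]\label{lem:change}
Let $m,u\in\mathbb R^N$ and $\epsilon,\zeta>0$. There is a constant $K$, independent of the policy and of $T$, such that for each arm $x$, with probability at least $1-\zeta$ under $m$,
\[
n_x^T\le K\,\E_{m+u}[n_x^T]\,\exp\Big(\frac{1+\epsilon}2\sum_yn_y^Tu_y^2\Big).
\]
\end{lemma}
\begin{proof}
Let $S_y(q)=q(\bar m_y(q)-m_y)$ and $S_y(0)=0$. The log-likelihood ratio of $m$ to $m+u$ at time $T$ is
\[
\Lambda=\sum_y\Big(\tfrac12n_y^Tu_y^2-u_yS_y(n_y^T)\Big)\le\frac{1+\epsilon}2\sum_yn_y^Tu_y^2+\Xi,
\]
where $\Xi=\sum_y\sup_{q\ge0}\big(-u_yS_y(q)-\epsilon qu_y^2/2\big)$. By the strong law $\Xi$ is finite almost surely, and it depends on neither the policy nor $T$. Choose $\xi$ with $\Prob_m[\Xi>\xi]\le\zeta/2$. Since $\E_m[n_x^Te^{-\Lambda}]=\E_{m+u}[n_x^T]$, Markov's inequality gives $n_x^Te^{-\Lambda}\le(2/\zeta)\E_{m+u}[n_x^T]$ with probability at least $1-\zeta/2$. Take $K=2e^\xi/\zeta$.
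\end{proof}

\subsection{General profiles}
\begin{proof}[Proof of necessity in Theorem~\ref{thm:profiles}]
Suppose that $f$ is attained. Let $m=(N,N-1,\dots,1)$. For a set $U$ of arms, let $m^U$ be the instance obtained by adding $N$ to the means in $U$, and let $\rho(x,U)$ be the rank of $x$ in $m^U$. Apply Lemma~\ref{lem:change} with $\epsilon=1$ to the finitely many pairs $(x,U)$. We obtain a constant $K\ge1$ such that for every $T$, with probability at least $1/2$ under $m$,
\begin{equation}\label{eq:all}
n_x^T\le Kf_{\rho(x,U)}\exp\Big(N^2\sum_{y\in U}n_y^T\Big)\qquad\text{for all $x$ and $U$}.
\end{equation}

Work on this event, and sort the counts as $v_1\ge\dots\ge v_N$. Given $i<j$, let $U$ consist of the arms in positions $j,\dots,N$ of this list. Let $x$ have the smallest mean among the arms in positions $1,\dots,i$. In $m^U$, arm $x$ is below the other $i-1$ of these arms and below all of $U$. Hence $\rho(x,U)\ge N+1-j+i$, and~\eqref{eq:all} gives
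\begin{equation}\label{eq:sorted}
1+v_i\le2Kf_{N+1-j+i}\,e^{N^3v_j}.
\end{equation}

We claim that $g_j\le K_j(1+v_j)$, with deterministic constants $K_j$ independent of $T$. For $j=1$ take $K_1=N$. If the claim holds for all $i<j$, then~\eqref{eq:rec} and~\eqref{eq:sorted} give $g_j\le1+\max_{i<j}\log(2KK_i)+N^3v_j$, which proves it for $j$.

One of the $j$ most played arms has rank at least $j$, so $v_j\le\sum_{l\ge j}n_{(l)}^T$ on every sample path. Therefore $g_j/2\le K_j(1+\E_m[v_j])=O(f_j)$.
\end{proof}

\subsection{The conservation law and the exact constants}
\begin{proof}[Proof of necessity in Theorem~\ref{thm:law} and of statements 1) and 2) of Theorem~\ref{thm:exact}]
Let $e$ be any exponent vector, and let the policy be $e$-consistent. Fix $m$ and label the arms so that $m_1>\dots>m_N$. ``With high probability'' means with probability tending to one under $m$.

Suppose that $m+u$ is an instance in which fewer than $p_h$ arms are worse than $x$. Consistency and Lemma~\ref{lem:change} show that, for each $\epsilon>0$, with high probability
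\begin{equation}\label{eq:evidence}
\log n_x^T\le\frac{1+\epsilon}2\sum_yn_y^Tu_y^2+\epsilon L_h.
\end{equation}
Each step below uses~\eqref{eq:evidence} for a fixed finite family of triples $(x,u,h)$. We may therefore select a triple after seeing the counts.

\emph{Step 1: the layers.} Put $b=m_1-m_N+1$ and fix $0<\alpha\le1/(4Nb^2)$. For $0\le h\le d$ let
\[
A_h=\{x:n_x^T\ge\alpha L_h\}.
\]
These sets increase with $h$, and $A_0$ is nonempty. We claim that, with high probability, for every $h\ge1$ and $x\in A_{h-1}$, at least $p_h$ arms of $A_h$ are worse than $x$.

Suppose not, and add $b$ to all means outside $A_h$. In the new instance fewer than $p_h$ arms are worse than $x$. With $\epsilon=1/4$, inequality~\eqref{eq:evidence} gives
\[
L_h-1+\log\alpha\le\log n_x^T\le\tfrac58Nb^2\alpha L_h+\tfrac14L_h\le\tfrac12L_h,
\]
which is false for large $T$. This proves the claim.

Let $w_h=\max A_h$ be the worst arm in $A_h$. With high probability,
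\begin{equation}\label{eq:layers}
w_h\ge w_{h-1}+p_h\quad(1\le h\le d),\qquad\text{and hence}\qquad w_h\ge r_h\quad(0\le h\le d).
\end{equation}
In particular $r_d\le N$, that is, $\sum_je_j\le N-1$. This is the necessity in Theorem~\ref{thm:law}.

\emph{Step 2: the regret.} For $j>r$ put $z_j=n_j^T(m_r-m_j)^2/2$. Let $U\subseteq\{r+1,\dots,N\}$ have $k-r+1$ elements. Form an instance by moving the means in $U$ into $(m_r,m_r+\epsilon)$, and let $x=w_{d-1}\ge r$. If $x\notin U$, then at least $k$ arms are now better than $x$, so fewer than $p$ are worse. Then~\eqref{eq:evidence} gives
\[
(1-\epsilon)L_d-1+\log\alpha\le\frac{1+\epsilon}2\sum_{j\in U}n_j^T(m_r-m_j+\epsilon)^2.
\]
If $x\in U$, the same inequality holds for large $T$, because $n_x^T\ge\alpha L_{d-1}$. Since $\epsilon$ is arbitrary, for each $\eta>0$ we have, with high probability,
\begin{equation}\label{eq:constraint}
\sum_{j\in U}z_j\ge(1-\eta)L_d\qquad\text{for all such }U.
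\end{equation}
Let $W(s)=\{j>r:z_j>s\}$. By~\eqref{eq:c},
\[
\sum_{j>k}(m_k-m_j)\,n_j^T=\int_0^\infty\sum_{j\in W(s)}\frac{2(m_k-m_j)^+}{(m_r-m_j)^2}\,ds\ \ge\ c(m)\int_0^\infty\big(|W(s)|-p+1\big)^+ds.
\]
The last integral is the sum of the $z_j$ with the $p-1$ largest omitted. This sum has $N-r-p+1=k-r+1$ terms, so~\eqref{eq:constraint} applies to it. Taking expectations and letting $\eta\to0$ proves statement 1).

\emph{Step 3: the individual counts.} If $r_d=N$, then~\eqref{eq:layers} forces $w_h=r_h$ for every $h$. Fix $h$ and $j$ with $r_{h-1}<j\le r_h$, and let $x=r_{h-1}\in A_{h-1}$. Move $m_j$ to $m_x+\epsilon$, with $\epsilon$ small, and add $b$ to the means of the arms $y>r_h$. These last arms lie outside $A_h$. Exactly $p_h-1$ arms are now worse than $x$, so with high probability
\[
(1-\epsilon)L_h-1+\log\alpha\le\frac{1+\epsilon}2\Big(n_j^T(m_x-m_j+\epsilon)^2+Nb^2\alpha L_h\Big).
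\]
Both $\epsilon$ and $\alpha$ can be taken arbitrarily small, which proves statement 2).
\end{proof}

\section{Algorithms for rank-based satisficing}

\subsection{Decision heuristic}
Both algorithms begin by playing each arm once. Just before a later time $t$, let $n_x$ and $\mu_x$ be the count and the empirical mean of arm $x$. The \emph{place} of an arm is its position when the empirical means are sorted in decreasing order. An algorithm assigns levels $\lambda_{xy}$ to certain ordered pairs of arms. For such a pair, we say that $x$ \emph{defers to} $y$ if
\begin{equation}\label{eq:defer}
n_y<n_x\qquad\text{and}\qquad\tfrac12\,n_y(\mu_x-\mu_y)^2<\lambda_{xy}.
\end{equation}

To choose an arm, start at the arm in first place. While the current arm defers to some arm, move to a least played arm among those to which it defers. Play the arm at which this process stops. We call the visited arms the \emph{chain}. Counts strictly decrease along the chain, so the process does stop.

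The analysis uses the following quantities, none of which is known to the algorithms:
\[
\gamma=\min\Big\{1,\min_{x\ne y}|m_x-m_y|\Big\},\qquad a=\frac8{\gamma^2},\qquad B=2a\log a.
\]
Since $a\ge8$, we have $a\le B$ and $a\log B\le B$. Hence
\begin{equation}\label{eq:B}
a\log(Bz)\le B(1+\log^+z)\qquad(z>0).
\end{equation}
Let $Q$ be the least positive integer such that $|\bar m_x(q)-m_x|<\gamma/4$ for all $x$ and all $q\ge Q$. Let
\[
Y_x=\sup_{q\ge1}\ \exp\Big(\frac q2\big[(m_x-\gamma/2-\bar m_x(q))^+\big]^2\Big)\ \ge1.
\]
The variable $Y_x$ bounds the harm done by underestimating arm $x$, in the manner of the analysis in~\cite{HT}.

\begin{lemma}[Estimation errors]\label{lem:noise}
The following statements hold.
\begin{enumerate}
\item $\E[Q]\le1+8Na$. The $Y_x$ are independent, and $\E[Y_x]\le1+\frac a2\log(1+a)$.
\item If $n_x\ge Q$, $m_y>m_x$ and $\mu_y\le\mu_x$, and the pair has a level but $x$ does not defer to $y$, then $\lambda_{xy}\le\log Y_y$.
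\item If $x$ defers to $y$ and $n_y\ge Q$, then $n_y<a\lambda_{xy}$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) Put $\epsilon=\gamma/4$ and $S_x(n)=n(\bar m_x(n)-m_x)$. If $\pm S_x(n)\ge n\epsilon$ for some $n\ge q$, then the martingale $\exp(\pm\epsilon S_x(n)-n\epsilon^2/2)$ reaches $e^{q\epsilon^2/2}$. The maximal inequality gives $\Prob[Q>q]\le2Ne^{-q/(4a)}$. Summing over $q\ge1$ bounds $\E[Q]$.

Each $Y_x$ depends only on the reward sequence of arm $x$, which gives independence. For fixed $q$ put $Z=\sqrt q\,(m_x-\bar m_x(q))$ and $\beta=\gamma\sqrt q/2$. Since $\Prob[Z>s]\le e^{-s^2/2}$ for $s\ge0$,
\[
\E\Big[e^{[(Z-\beta)^+]^2/2}-1\Big]=\int_0^\infty se^{s^2/2}\,\Prob[Z>\beta+s]\,ds\le\frac{e^{-\beta^2/2}}{\beta^2}=\frac a{2q}e^{-q/a}.
\]
The sum over $q$ is $-\frac a2\log(1-e^{-1/a})\le\frac a2\log(1+a)$, and it bounds $\E[Y_x-1]$.

2) Two arms with at least $Q$ plays each are ordered correctly by their empirical means. Hence $n_y<Q\le n_x$, and it is the second condition in~\eqref{eq:defer} that fails. Also $\mu_y\le\mu_x\le m_y-\gamma/2$. Therefore $\lambda_{xy}\le n_y(\mu_x-\mu_y)^2/2\le\log Y_y$.

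3) Both counts are at least $Q$, so $|\mu_x-\mu_y|\ge\gamma/2$. Substitute this in~\eqref{eq:defer}.
\end{proof}

\subsection{General profiles: the profile algorithm}
Given a profile $f$, the \emph{profile algorithm} assigns a level to every pair with $x$ in place $i$ and $y$ in place $j>i$, namely
\[
\lambda_{xy}=\log\frac{n_x}{f_{N+1-j+i}(t)}.
\]
The following finite-time bound completes the proof of Theorem~\ref{thm:profiles}.

\begin{theorem}[Performance of the profile algorithm]\label{thm:profilealg}
Suppose that $g_j(t)\le Cf_j(t)$ for all $j$ and $t$. For every instance, every rank $\rho$ and every $T$, the profile algorithm satisfies
\[
\E_m\big[n_{(\rho)}^T\big]\le(2C+N)\,(a\log a)\,f_\rho(T)+9Na.
\]
\end{theorem}
\begin{proof}
Suppose that the arm $x$ of rank $\rho$ is played at time $t\le T$, when it is in place $i$ and $n_x\ge Q$.

\emph{Case $i\ge\rho$.} Every arm in the chain has at least $Q$ plays. We claim that a chain member in place $l$ has at most $Bg_l(t)$ plays. This is clear for $l=1$. If it holds at place $l$ and the chain moves to place $j$, then Lemma~\ref{lem:noise}, \eqref{eq:B} and~\eqref{eq:rec} bound the next count by
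\[
a\log\frac{Bg_l(t)}{f_{N+1-j+l}(t)}\le Bg_j(t).
\]
Thus $n_x\le Bg_i(t)\le BCf_\rho(T)$.

\emph{Case $i<\rho$.} At least $\rho-i$ arms that are better than $x$ are placed after $x$. The first of them, $y$, has place $j\le N+1-(\rho-i)$. Thus $N+1-j+i\ge\rho$. Since $x$ is played, it does not defer to $y$, and Lemma~\ref{lem:noise} gives
\[
n_x\le f_{N+1-j+i}(t)\,Y_y\le f_\rho(T)\,Y_y.
\]

Applying the two cases to the last play of $x$ gives
\[
n_x^T\le1+Q+f_\rho(T)\big(BC+\max_yY_y\big).
\]
Now take expectations, using $\E[\max_yY_y]\le1+\frac{Na}2\log(1+a)\le Na\log a$.
\end{proof}

\subsection{Exact constants: the layered algorithm}
Let $e$ be an exponent vector with $r_d\le N$, and fix an ordering of the admissible sets. At each time the \emph{layered algorithm} selects the first admissible $W$ with
\begin{equation}\label{eq:W}
c_W(\mu)\le c(\mu)+\big(\min_xn_x\big)^{-1/4}.
\end{equation}
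The empirical means are almost surely distinct, so this is well defined. As in~\cite{DK}, the fixed ordering prevents oscillation between equally good choices. The arms are then divided into layers by place:
\begin{itemize}
\item layer $0$ is place $1$;
\item layer $h$, for $1\le h<d$, consists of places $r_{h-1}+1,\dots,r_h$;
\item layer $d$ consists of the places in $W$;
\item layer $d+1$ consists of the remaining places, if there are any.
\end{itemize}
Put $\theta_d=|W|-p+1$ and $\theta_h=1$ for $h\ne d$. Levels are assigned only to pairs with $x$ in a layer $h-1$ and $y$ in layer $h$, and are
\[
\lambda_{xy}=\frac{\log n_x}{\theta_h}.
\]
For $1\le h\le d$, layer $h$ has $p_h-1+\theta_h$ arms, all placed after those of layer $h-1$.

The next theorem gives statement 3) of Theorem~\ref{thm:exact}, and hence the sufficiency in Theorem~\ref{thm:law}. Note that if $r_d=N$, the only admissible set is $\{r+1,\dots,N\}$ and $\theta_d=1$.

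\begin{theorem}[Performance of the layered algorithm]\label{thm:layered}
The following statements hold for the layered algorithm on every instance.
\begin{enumerate}
\item For every rank $j$ and every $T$,
\begin{equation}\label{eq:dom}
n_{(j)}^T\le BL_{e_j}(T)+1+Q+\prod_yY_y,
\end{equation}
and $Q+\prod_yY_y$ has finite expectation.
\item Almost surely, places eventually equal ranks, $W$ is eventually the first minimizer in~\eqref{eq:c}, and each rank $j$ in a layer $h\in\{1,\dots,d\}$ satisfies
\begin{equation}\label{eq:limit}
\frac{n_{(j)}^T}{L_h}\to\frac2{\theta_h\,(m_{(r_{h-1})}-m_{(j)})^2}.
\end{equation}
\item $J_k^T(m)/L_d\to c(m)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Label the arms so that $m_1>\dots>m_N$. Suppose that the arm played at time $t$ already has at least $Q$ plays. By Lemma~\ref{lem:noise}, \eqref{eq:B} and induction along the chain,
\begin{equation}\label{eq:chain}
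\text{the chain member in layer $h$ has at most $BL_h(t)$ plays.}
\end{equation}

1) Suppose that arm $j$ is played when $n_j\ge Q$. If its layer is at least $e_j$, then~\eqref{eq:chain} gives $n_j\le BL_{e_j}(T)$. Otherwise its layer is $h-1$ for some $h\le e_j$. At most $p_h-1$ arms are worse than $j$, so layer $h$ contains at least $\theta_h$ arms that are better. By Lemma~\ref{lem:noise}, each such arm $y$ satisfies $(\log n_j)/\theta_h\le\log Y_y$. Adding $\theta_h$ of these inequalities gives $n_j\le\prod_yY_y$. This proves~\eqref{eq:dom}. The product is integrable because its factors are independent and integrable.

2) We first show that the places settle. Each $\mu_x$ converges, either to $m_x$ or, if $x$ is played finitely often, to one of the countably many values $\bar m_x(q)$. Almost surely no two arms share a possible limit. Hence the places are eventually fixed, and so are layers $0,\dots,d-1$ and the union of the last two layers.

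Next we show that the set $I$ of arms played infinitely often contains every arm. The count of the played arm tends to infinity, and the other chain members have larger counts. At late times, therefore, the whole chain lies in $I$. Suppose that an arm outside $I$ were then in the layer following a chain member. That member would defer to it, because the left side of the second condition in~\eqref{eq:defer} is bounded while the level tends to infinity. The chain moves to a least played candidate, so it would leave $I$, which is impossible.

Thus, whenever a late play occurs in layer $h$, layers $0,\dots,h+1$ lie in $I$. If $h<d$, the arms then in layer $h+1$ remain in layers numbered at least $h+1$, and they are played infinitely often. By induction there are arbitrarily late plays in layer $d$ or $d+1$. Hence $I$ contains every arm.

It follows that places eventually equal ranks. By the law of the iterated logarithm, $\max_x|\mu_x-m_x|=o((\min_xn_x)^{-1/4})$. Each $c_W$ is Lipschitz near $m$. So~\eqref{eq:W} eventually holds exactly for the minimizers at $m$, and $W$ settles on the first of them.

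We now prove~\eqref{eq:limit}. Let $j$ be in layer $h\in\{1,\dots,d\}$. At the last play of $j$ up to time $T$, some arm $x$ in layer $h-1$ defers to it. We have $m_x\ge m_{r_{h-1}}>m_j$, and $\log n_x\le L_h+\log B$ by~\eqref{eq:chain}. Then~\eqref{eq:defer} gives the upper bound in~\eqref{eq:limit}. Arms in layer $d+1$ have $O(L_{d+1})$ plays, again by~\eqref{eq:chain}. Consequently $n_1^T\sim T$.

For the lower bound we use induction on $h$. Let $x=r_{h-1}$. Then $\log n_x^T\sim L_h$, by the preceding paragraph if $h=1$ and by the induction hypothesis otherwise. At its last play up to time $T$, arm $x$ had $n_x^T-1$ plays and did not defer to $j$. Hence
\[
n_j^T\ge\min\left\{n_x^T-1,\ \frac{2\log(n_x^T-1)}{\theta_h\,(m_x-m_j+o(1))^2}\right\},
\]
which gives the lower bound in~\eqref{eq:limit}.

3) Once the layers have settled, layers $0,\dots,d-1$ contain only ranks at most $r\le k$, which incur no regret. Layer $d+1$ contributes $o(L_d)$. By~\eqref{eq:limit},
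\[
\frac1{L_d}\sum_{j>k}(m_k-m_j)\,n_j^T\to c_W(m)=c(m)\qquad\text{almost surely}.
\]
Every $j>k$ has $e_j=d$, so~\eqref{eq:dom} bounds the left side by an integrable variable that does not depend on $T$. Dominated convergence completes the proof.
\end{proof}

\subsection{Robust satisficing and other reward distributions}

\begin{remark}[Instantaneous rewards]
The robust objectives of~\cite{RSL} judge an arm by the probability that its reward is at least a given value $M$. For Gaussian rewards with known standard deviations $\sigma_x$, this probability is an increasing function of $(m_x-M)/\sigma_x$. As observed there, subtracting $M$ from each reward and dividing by $\sigma_x$ gives a unit-variance problem with these quantities as its means. Our statements about play counts therefore apply, with the standardized means, when arms are ranked by that probability.
\end{remark}

\begin{remark}[Sub-Gaussian rewards]
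The proofs of Lemma~\ref{lem:noise} and Theorem~\ref{thm:profilealg} require only that a reward $X$ from arm $x$ satisfy $\E[e^{s(X-m_x)}]\le e^{s^2/2}$ for all real $s$. The martingales become supermartingales, and ties between empirical means may be broken arbitrarily. Thus the same profiles are attained for such rewards, including all rewards in $[0,1]$.
\end{remark}

\section{Examples}
For three arms and $f_1=T$, the recursion~\eqref{eq:rec} reads
\[
g_2=1+\log\frac T{f_3},\qquad g_3=1+\max\Big\{\log\frac T{f_2},\ \log^+\frac{g_2}{f_3}\Big\}.
\]
We always have $g_2\le L_1$, and $g_2\ge L_1/2$ when $f_3\le\sqrt T$. It follows that the profile is attainable exactly when
\[
L_1=O(f_2)\qquad\text{and}\qquad L_2+\log(T/f_2)=O(f_3).
\]
Both $(T,\log T,\log T)$ and $(T,\,T/\log T,\,\log\log T)$ are attainable. So are the intermediate profiles $(T,\,Te^{-(\log T)^s},\,(\log T)^s)$ with $0<s<1$.

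Now take four arms with means $4,3,2,1$, the instance simulated in~\cite{RSL}. There are three partitions of $N-1=3$. Table~\ref{tab:four} gives the almost sure play counts of the layered algorithm for each of them. By~\eqref{eq:newLR}, no policy that is consistent for the same exponent vector can lower any entry. For a rank with exponent zero, the expected count can be much larger than the almost sure count, as Corollary~\ref{cor:price} shows. The policy occasionally stays for a long time with an acceptable arm that is not the best.

\begin{table}[ht]
\centering
\caption{Asymptotic play counts for means $4,3,2,1$.\label{tab:four}}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c|c}
Exponents $e$ & Rank 1 & Rank 2 & Rank 3 & Rank 4\\ \hline
$(0,1,1,1)$ & $T$ & $2\log T$ & $\frac12\log T$ & $\frac29\log T$\\
$(0,0,1,2)$ & $T$ & $2\log T$ & $\frac12\log T$ & $2\log\log T$\\
$(0,0,0,3)$ & $T$ & $2\log T$ & $2\log\log T$ & $2\log\log\log T$
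\end{tabular}
\end{table}

On this instance, Corollary~\ref{cor:k} gives the optimal regrets $\frac{11}3\log T$, $\frac49\log T$ and $2\log\log\log T$ for $k=1,2,3$. For $k=2$ the bound for multiple plays would suggest $3\log T$. The optimal set in that case is $W=\{2,4\}$. The cheapest way to show that the leading arm is among the best two is to compare it with the second arm, which is free, and with the worst arm, which is easy to tell apart from it.

\section{Conclusion}
We characterized the growth rates at which a policy can play the arms of each rank. The Lai--Robbins bound is one member of a family of sharp bounds indexed by the partitions of $N-1$, and a simple recursive rule attains each of them. The results also quantify the choice of an aspiration level by rank. An agent who wants to avoid the $p$ worst arms can apply $\lfloor(N-1)/p\rfloor$ logarithms to the horizon, and Theorem~\ref{thm:profiles} decides which other guarantees it can keep at the same time.

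The analysis assumes distinct means, and the constants in the finite-time bounds grow as two means approach each other. The exact constants are asymptotic, and at the deeper layers they dominate only at very long horizons. Bounds that are uniform over nearly tied instances remain to be found, as does the form of the conservation law when playing one arm gives information about others.

\end{document}
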